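# Multiscale Bellman boosting: A spectral law for the sample complexity of policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of the transition operator governs how many iterations a Krylov method needs to solve the Bellman equation. We show that it also governs the exponent of the sample complexity. Suppose that the reward lies in a function class with regression rate $n^{-\beta/(2\beta+1)}$. Suppose also that each transition can inflate the norm of this class by a factor $L>1/\gamma$, so that the value function may leave the class. Let $\omega$ be the probability that planar Brownian motion started at $1/\gamma$ reaches the circle $|z|=L$ without touching the spectrum. We prove that the value function can be estimated at the rate $n^{-\min\{\beta/(2\beta+1),\,\omega\beta\}+o(1)}$. In a kernel model, this rate is minimax for every star-shaped spectral region. With horizon $H=1/(1-\gamma)$, the sample complexity exponent is therefore of order $H$ for general chains, of order $\sqrt H$ for reversible chains, and free of $H$ for compact transition operators. The rate is attained by a boosting procedure that uses no spectral information. On linear-Gaussian systems this procedure is optimal instance by instance, whereas fitted value iteration is polynomially slower with any regression method.

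## 1 Introduction

In a general state space, value functions are usually estimated by solving a sequence of regression problems. Guarantees for such methods typically assume that the value function, or every Bellman backup, is close to a prescribed function class [2–6]. The resulting rates are those of regression over that class, and the dynamics affect only the constants.

However, the smoothness of a value function is itself produced by the dynamics. If a transition can stretch distances by a factor $L$ with $\gamma L>1$, then a Lipschitz reward guarantees a value function of Hölder exponent only $\log(1/\gamma)/\log L$ [9, 10]. For any $L>1$, this regime is reached once the horizon is long enough.

Krylov methods offer a different view of policy evaluation [7, 8], in which the spectrum of the transition operator sets the difficulty. Xia and Wainwright [1] brought this view to general state spaces with Krylov–Bellman boosting (KBB), and observed large savings in samples over fitted value iteration (FVI). Their theory bounds the progress of one round in terms of the error made in approximating the current residual. It leaves open how large that error must be, and hence whether spectral structure makes policy evaluation easier in an information-theoretic sense. We answer this question.

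### 1.1 Our contributions

Our main result (Theorem 4) is that the number of samples needed for accuracy $\varepsilon$ is
$$
\varepsilon^{-\max\{2+1/\beta,\ 1/(\omega\beta)\}+o(1)}. \tag{1}
$$
The harmonic measure $\omega$ equals the convergence rate of the best Krylov method divided by the rate at which its iterates become rough. The upper bound holds for kernel and Hölder classes, and the matching lower bound is proved in a fixed kernel model. There are three components.

- Theorem 1 is an oracle inequality for a new procedure, *multiscale Bellman boosting* (MBB). It estimates the value function faster than a function of the same smoothness can be estimated by regression.
- Theorem 2 shows that the spectrum forces the value function to retain a fraction $\omega$ of the smoothness of the reward.
- Theorem 3 shows that MBB has the optimal exponent near individual linear-Gaussian instances, and that FVI does not.

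Theorem 5 shows that the $\sqrt H$ exponent for reversible chains is also necessary on a finite-dimensional torus.

Several of our tools come from earlier work. Estimating a sum through its increments is the idea behind multilevel Monte Carlo [14] and recursive variance reduction [16, 22]. The closest statistical work is that of Jin et al. [15], who use several regularization levels to learn an operator. They also obtain a minimum of two exponents, but there is no fixed-point equation and the spectrum of the learned operator plays no role. That later operator applications may be less accurate is familiar from inexact Krylov methods [17]. Potential theory is the standard tool for Krylov rates [12]. Exponents obtained by interpolating between a weak and a strong norm occur in the theory of transfer operators [11]. When the spectral region is a disc, Theorem 2 gives the exponent of [9, 10].

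### 1.2 A preview

Take $\beta=2$, $L=2$ and $\gamma=0.99$. The table gives the power of $1/\varepsilon$ in the worst-case sample complexity.

| Chains | Optimal (attained by MBB) | Lower bound for FVI |
|---|---|---|
| arbitrary | $\approx 34.5$ | $\approx 36.5$ |
| reversible | between $4.6$ and $5.1$ | above $6.6$ |
| compact transition operator | at most $2.5$ | – |

### 1.3 Paper organization and notation

Section 2 sets up the problem, and Section 3 states the algorithm and its guarantees. Section 4 gives examples. The proofs are in Section 5 and the appendix, and Section 6 discusses what remains open.

**Notation:** We write $\|\cdot\|$ for the $L^2(\mu)$-norm and the associated operator norm, and $\|\cdot\|_m$ for the empirical norm on a batch of $m$ states. The constants $c,C$ may change between occurrences. They may depend on the model parameters, including $\gamma$, but not on the sample size or the scale $\lambda$.

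## 2 Background

### 2.1 Markov reward processes

Let $P$ be a Markov transition operator with stationary distribution $\mu$, so that $\|P\|\le1$. Given a reward $r\in L^2(\mu)$ and a discount $\gamma\in(0,1)$, the value function is $V^*=(I-\gamma P)^{-1}r$. As in [1], we observe $n$ independent triples $(x,r(x),x')$ with $x\sim\mu$ and $x'\sim P(\cdot\mid x)$.

For a family $\mathcal M$ of instances, the *minimax radius* $\mathfrak R_n(\mathcal M)$ is the infimum of those $\varepsilon$ for which some estimator satisfies $\|\widehat V-V^*\|\le\varepsilon$ with probability at least $0.9$ on every instance in $\mathcal M$.

### 2.2 Function classes and approximation

Let $\mathbb F$ be a known Banach space of functions with $\|f\|\le\|f\|_{\mathbb F}$. We treat two examples, each with a smoothness index $\beta$.

- **Kernel class.** Here $\mathbb F$ is a separable reproducing kernel Hilbert space whose $i$-th eigenvalue under $\mu$ is at most $i^{-2\beta}$, with $\beta>1/2$. Either the eigenfunctions are uniformly bounded by $b$, or every $f\in\mathbb F$ has sub-Gaussian norm $\|f\|_{\psi_2}\le b\|f\|$.
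- **Hölder class.** Here $\mathbb F=C^s$ on the $d$-dimensional cube or torus, $\mu$ has a density with values in $[1/b,b]$, and $\beta=s/d$.

Our assumption concerns the reward and the dynamics only.

**Growth:** We have $\|r\|_{\mathbb F}\le1$, and $\|P^kf\|_{\mathbb F}\le BL^k\|f\|_{\mathbb F}$ for all $f\in\mathbb F$ and $k\ge0$.

For example, this holds for Lipschitz functions when the reward is Lipschitz and $x\mapsto P(\cdot\mid x)$ is $L$-Lipschitz in Wasserstein distance. If $\gamma L<1$, then $V^*\in\mathbb F$. We assume throughout that $\gamma L>1$.

We measure smoothness by the $K$-functional of interpolation theory [18], written as
$$
A(\lambda;f)=\inf_{g\in\mathbb F}\big\{\|f-g\|+\lambda\|g\|_{\mathbb F}\big\},\qquad A(\lambda)=A(\lambda;V^*).
$$
The function $A(\lambda)$ is non-decreasing, the ratio $A(\lambda)/\lambda$ is non-increasing, and $A(1)=\|V^*\|$. A bound $A(\lambda)\le C\lambda^\alpha$ says that $V^*$ has a fraction $\alpha$ of the smoothness of $\mathbb F$.

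### 2.3 Krylov rates and harmonic measure

For a compact subset $K$ of the closed unit disc, define
$$
\omega(K)=\mathbb P\big[\text{planar Brownian motion from }1/\gamma\text{ reaches }|z|=L\text{ before }K\big].
$$
We use the following form of the two-constants theorem [13]. If $u$ is analytic near the closure of a bounded open set, and $W$ is the exit point of Brownian motion started at a point $z_0$ of that set, then
$$
\log|u(z_0)|\le\mathbb E\log|u(W)|. \tag{2}
$$

Call $K$ *admissible* if it is star-shaped about $0$, symmetric about the real axis, and different from $\{0\}$. In that case $0<\omega(K)<1$. Let $g_K$ be the Green's function of the complement of $K$, with pole at infinity. The best polynomial iteration for the Bellman equation on the spectral region $K$ has asymptotic convergence factor $e^{-g_K(1/\gamma)}$ [12]. Since $g_K$ is harmonic off $K$ and vanishes on $K$, optional stopping gives
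$$
\frac{g_K(1/\gamma)}{\max_{|z|=L}g_K(z)}\ \le\ \omega(K)\ \le\ \frac{g_K(1/\gamma)}{\min_{|z|=L}g_K(z)}. \tag{3}
$$

For statements that are uniform over a family, we quantify the spectral condition. Let $\overline{\mathbb F}$ be the closure of $\mathbb F$ in $L^2(\mu)$.

**Spec($K$):** On the complexification of $\overline{\mathbb F}$, we have $\|(z-P)^{-1}\|\le B/\operatorname{dist}(z,K)$ for all $z\notin K$.

This holds for every convex $K$ containing the numerical range of $P$. In particular, it holds for all chains when $K$ is the unit disc, and for all reversible chains when $K=[-1,1]$.

## 3 Multiscale Bellman boosting and its guarantees

### 3.1 Multiscale Bellman boosting

Both FVI and KBB regress on labels containing $V_t(x')$. These labels are rough because of the fine-scale part of $V_t$, and noisy because of its coarse-scale part. MBB separates the two effects. It builds $V_t$ from coarse to fine, and maintains an additive model $G_t\approx PV_t$ by fitting one increment at a time. Early increments are large but smooth, and late increments are rough but small.

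> **Algorithm MBB**
>
> Split the data into $2T$ batches of size $m$. Set $\lambda_t=(1-\frac1{4H})^t$ and $V_0=G_0=0$. For $t=1,\dots,T$:
>
> 1. Using the states and rewards of batch $2t-1$, compute
> $$V_t\in\arg\min_{f\in\mathbb F}\big\{\|r+\gamma G_{t-1}-f\|_m^2+\lambda_t^2\|f\|_{\mathbb F}^2\big\}.$$
> 2. Using batch $2t$, regress the labels $(V_t-V_{t-1})(x_i')$ on the states $x_i$. Call the fit $\phi_t$, and set $G_t=G_{t-1}+\phi_t$.
>
> Return $V_T$.

We assume that the minimum in step 1 is attained, as it is in both of our examples.

### 3.2 Convergence guarantees

The first result allows any regression procedure in step 2. Put $\eta=1/(6H)$. We assume that each batch $k$ has an event $\mathcal E_k$, depending only on that batch and of probability at least $1-\delta$, with the following properties.

**Norm-Err:** On $\mathcal E_{2t-1}$, every $f\in\mathbb F$ satisfies $\|f\|\le(1+\eta)\|f\|_m+\eta\lambda_t\|f\|_{\mathbb F}$.

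**Reg-Err:** For each fixed $f\in\mathbb F$, the round-$t$ fit $\phi$ to the labels $f(x_i')$ satisfies
$$
\mathbb E\big[\|\phi-Pf\|\,\mathbf 1_{\mathcal E_{2t}}\big]\le\theta_t\big(\|f\|+\lambda_t\|f\|_{\mathbb F}\big).
$$

**Theorem 1 (General MBB bound).** *Suppose that Norm-Err and Reg-Err hold with $\sum_{t=1}^T\theta_t\le1/(16H)$. Then the event $\mathcal E=\bigcap_k\mathcal E_k$ has probability at least $1-2T\delta$, and*
$$
\mathbb E\big[\|V_T-V^*\|\,\mathbf 1_{\mathcal E}\big]\le10H\,A(\lambda_T)+200H^2\sum_{t=1}^T\theta_tA(\lambda_t).
$$

See Section 5.1 for the proof. The relative error $\theta_t$ is multiplied by $A(\lambda_t)$, so the early regressions must be the most accurate. A similar effect was seen in the experiments of [1].

The second result bounds $A$ in terms of the spectrum.

**Theorem 2 (Spectral regularity).** *Suppose that Growth holds, and that a compact subset $K$ of the unit disc contains the spectrum of $P$ on $L^2(\mu)$ or on $\overline{\mathbb F}$. Then for each $\alpha<\omega(K)$ there is a constant $C_A$ such that*
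$$
A(\lambda)\le C_A\lambda^\alpha\qquad\text{for all }\lambda\in(0,1].
$$
*Under Spec($K$), this constant depends only on $(\alpha,K,\gamma,L,B)$.*

See Section 5.2 for the proof.

**Some intuition:** For a reversible chain, expand $V^*$ in the Krylov vectors $T_k(P)r$, where $T_k$ is the Chebyshev polynomial. The $k$-th coefficient is of order $e^{-k\operatorname{arccosh}(1/\gamma)}$. The $k$-th vector has $L^2(\mu)$-norm at most $1$ and $\mathbb F$-norm at most $Be^{k\operatorname{arcsinh}L}$. Truncating where the latter reaches $1/\lambda$ gives the exponent $\operatorname{arccosh}(1/\gamma)/\operatorname{arcsinh}L$. Thus a fast Krylov method reaches $V^*$ before its iterates have had time to become rough.

### 3.3 Regression bounds and consequences for MBB

In round $t$, set $N_t=(m/\lambda_t^2)^{1/(2\beta+1)}$. For a kernel class, step 2 uses kernel ridge regression with penalty $N_t^{-2\beta}\|\phi\|_{\mathbb F}^2$. For a Hölder class, it uses least squares over piecewise polynomials of degree less than $s$ on $\lceil N_t^{1/d}\rceil^d$ congruent cubes.

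**Proposition 1 (Regression bound).** *Assume Growth for a kernel or Hölder class. If $m$ is sufficiently large and $\lambda_T\ge m^{-\beta}\log^{\beta+1}m$, then Norm-Err and Reg-Err hold with*
$$
\delta=1/m\qquad\text{and}\qquad\theta_t=C(\lambda_tm^\beta)^{-1/(2\beta+1)}.
$$

See Appendix A.1 for the proof. Now define the exponent
$$
\rho(\alpha)=\min\Big\{\frac{\beta}{2\beta+1},\ \alpha\beta\Big\}.
$$

**Corollary 1 (End-to-end guarantee for MBB).** *Assume Growth for a kernel or Hölder class. Let $T$ be the largest integer with $\lambda_T\ge n^{-\beta}\log^{2\beta+2}n$, and let $m=\lfloor n/(2T)\rfloor$. If $A(\lambda)\le C_A\lambda^\alpha$ for some $\alpha\in(0,1]$, then for large $n$, with probability at least $0.9$,*
$$
\|V_T-V^*\|\le C\,C_A\,n^{-\rho(\alpha)}\log^{2\beta+3}n.
$$
*In particular, the error is at most $n^{-\rho(\omega(K))+o(1)}$ for every $K$ as in Theorem 2.*

*Proof.* We have $T\le C\log n$, so Proposition 1 applies. The $\theta_t$ grow geometrically, so $\sum_t\theta_t\le C\theta_T\to0$. The product $\theta_t\lambda_t^\alpha$ is a multiple of a fixed power of $\lambda_t$. It is therefore bounded by its values at the endpoints $\lambda=1$ and $\lambda=\lambda_T$, and so by $C\max\{m^{-\beta/(2\beta+1)},\lambda_T^\alpha\}$. Now apply Theorem 1 and Markov's inequality. ∎

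The tuning depends only on $n$, $\gamma$ and the function class. It does not involve $\alpha$, $L$ or the spectrum.

### 3.4 Lower bounds and the spectral law

Our lower bounds use the following *sequence model*. Fix $\beta>1/2$, and let $\mu$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. Identify $a\in\ell^2$ with the function $x\mapsto\langle a,x\rangle$. Write $a^{(j)}$ for the part of $a$ in *block* $j$, meaning the coordinates $2^{j-1},\dots,2^j-1$. The norm
$$
\|a\|_{\mathbb F}^2=\sum_{j\ge1}4^{j\beta}\|a^{(j)}\|^2
$$
defines a kernel class with $b=2$. The state space is the dual of $\mathbb F$, which has full measure.

A *linear-Gaussian instance* $(M,r)$ consists of a reward $r\in\mathbb F$ and the dynamics
$$
x'=M^\top x+(I-M^\top M)^{1/2}w,\qquad w\sim\mu,\qquad\|M\|<1.
$$
The distribution $\mu$ is stationary, and $P$ acts on linear functions as $M$. The chain is reversible when $M$ is symmetric.

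For $\zeta>0$, define the *neighborhood* $\mathcal N_\zeta$ of $(M,r)$ to consist of the instances $(OMO^\top,r)$ such that

- $O$ is orthogonal and $Or=r$; and
- $O-I$ and $O^\top-I$ have operator norm at most $\zeta$ on both $\ell^2$ and $\mathbb F$.

These instances share the reward, spectrum, resolvent norms and reversibility of $(M,r)$. If $(M,r)$ satisfies Growth, so do they, with constant $(1+\zeta)^2B$. Their value functions are $OV^*$.

**Theorem 3 (Instance-wise optimality).** *Let $(M,r)$ be a linear-Gaussian instance satisfying Growth, with $A(\lambda)=\lambda^{\alpha+o(1)}$ as $\lambda\to0$ for some $\alpha\in(0,1)$. Fix $\zeta>0$.*

*(a) We have $\mathfrak R_n(\mathcal N_\zeta)=n^{-\rho(\alpha)+o(1)}$, and MBB attains this rate.*

*(b) Let $V_{\rm out}$ be the output of any regression procedure applied to $n$ pairs $(x_i,\ r(x_i)+\gamma V_{\rm in}(x_i'))$. Here $V_{\rm in}$ is a linear function that may be random and may depend on the instance, but is independent of these samples. For every $\epsilon>0$ and all large $n$, there is an instance in $\mathcal N_\zeta$ on which, with probability at least $1/2$,*
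$$
\max\big\{\|V_{\rm in}-V^*\|,\ \|V_{\rm out}-V^*\|\big\}>n^{-\frac{\alpha\beta}{2\alpha\beta+1}-\epsilon}.
$$
*The same bound holds for $\|V_{\rm out}-V^*\|$ when the labels are the discounted returns of infinite rollouts from the $x_i$.*

See Section 5.3 for the proof. The exponent in part (b) is strictly smaller than $\rho(\alpha)$. Thus FVI cannot hold the optimal accuracy for two consecutive rounds, even if it starts at $V^*$ and receives $n$ fresh samples per round.

Finally, fix $b\ge2$ and $B\ge2^{\beta+1}$. Let $\mathcal M(K)$ be the family of all Markov reward processes on the sequence space for which $\mathbb F$ is a kernel class, and for which Growth and Spec($K$) hold.

**Theorem 4 (Spectral law).** *For every admissible set $K$,*
$$
\mathfrak R_n(\mathcal M(K))=n^{-\min\left\{\frac{\beta}{2\beta+1},\ \omega(K)\beta\right\}+o(1)},
$$
*and MBB attains this rate. If $K\subset\mathbb R$, the same holds for the reversible chains in $\mathcal M(K)$.*

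See Section 5.4 for the proof. In particular, policy evaluation has the same exponent as a single regression over $\mathbb F$ if and only if $\omega(K)\ge1/(2\beta+1)$.

## 4 Examples

### 4.1 Spectral regions

In these examples $L$ is fixed, and orders of growth refer to $H\to\infty$.

**Arbitrary chains.** For the unit disc, $g_K(z)=\log|z|$. Hence $\omega=\log(1/\gamma)/\log L$, and the exponent in (1) is of order $H$.

**Reversible chains.** For $K=[-1,1]$, the level curves of $g_K$ are ellipses with semi-axes $\cosh g_K$ and $\sinh g_K$. The bounds (3) become
$$
\frac{\operatorname{arccosh}(1/\gamma)}{\operatorname{arcsinh}L}\le\omega\le\frac{\operatorname{arccosh}(1/\gamma)}{\operatorname{arccosh}L}. \tag{4}
$$
Since $\operatorname{arccosh}(1/\gamma)\sim\sqrt{2/H}$, the exponent is of order $\sqrt H$.

**Sector conditions.** Let $K$ be the convex hull of the point $1$ and the disc $|z|\le\sin\varphi$, where $0<\varphi<\pi/2$. Its exterior angle at $1$ is $2\pi-2\varphi$, so $g_K(1/\gamma)\asymp H^{-\pi/(2\pi-2\varphi)}$. Every power of $H$ between $1/2$ and $1$ therefore occurs.

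**Mixing chains.** Planar Brownian motion does not hit points. For $K=\{|z|\le\nu\}\cup\{1\}$ with $\nu<1$, it follows that $\omega=\log(1/(\gamma\nu))/\log(L/\nu)$. The exponent stays bounded.

**Compact operators.** If $P$ is compact on $L^2(\mu)$, its spectrum is countable, so $\omega=1$. MBB then attains the regression exponent for all $\gamma$ and $L$.

### 4.2 Reversible chains on the torus

The $\sqrt H$ exponent also arises with bounded rewards in finite dimension.

**Theorem 5.** *Let $d\ge2$ and $s\in(0,1]$. Let $L=\cosh(s\log p)>1/\gamma$ for an integer $p\ge2$. Consider the reversible chains on the $d$-dimensional torus that have uniform stationary distribution and satisfy Growth for $C^s$, with $B$ sufficiently large. Their minimax radius satisfies*
$$
c\,n^{-\beta\frac{\operatorname{arccosh}(1/\gamma)}{\operatorname{arccosh}L}}\ \le\ \mathfrak R_n\ \le\ n^{-\rho\left(\frac{\operatorname{arccosh}(1/\gamma)}{\operatorname{arcsinh}L}\right)+o(1)}.
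$$

The upper bound follows from Corollary 1 and (4). The lower bound is proved in Appendix A.2. For long horizons, the two exponents differ by the factor $\operatorname{arcsinh}L/\operatorname{arccosh}L$, which is below $1.1$ when $L\ge2$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Put $q=1-\frac1{4H}$, $\kappa=1-\frac1{2H}$ and $A_t=A(\lambda_t)$. We track the quantities
$$
e_t=\max\big\{\|V_t-V^*\|,\ \lambda_t\|V_t\|_{\mathbb F}\big\}\qquad\text{and}\qquad\xi_t=\phi_t-P(V_t-V_{t-1}).
$$
Let $\mathbf 1_k$ be the indicator of $\mathcal E_1\cap\dots\cap\mathcal E_k$. Define $\bar e_t=\mathbb E[e_t\mathbf 1_{2t-1}]$ and $\bar\xi_t=\mathbb E[\|\xi_t\|\mathbf 1_{2t}]$, with $\bar e_0=e_0=A_0$.

**Analysis of step 1.** Condition on the first $2t-2$ batches, and put $h=r+\gamma G_{t-1}$. Let $\Phi$ be the objective in step 1, and fix $g\in\mathbb F$. For $a\in(0,1)$, optimality of $V_t$ and convexity of the penalty give
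$$
\Phi(V_t)\le\Phi\big((1-a)V_t+ag\big)\le(1-a)\Phi(V_t)+a\Phi(g)-a(1-a)\|V_t-g\|_m^2.
$$
Rearranging and letting $a\to0$ yields $\Phi(V_t)+\|V_t-g\|_m^2\le\Phi(g)$. Hence each of $\|V_t-g\|_m$, $\lambda_t\|V_t\|_{\mathbb F}$ and $\lambda_t\|g\|_{\mathbb F}$ is at most $\sqrt{\Phi(g)}$. Applying Norm-Err to $V_t-g$, we find that on $\mathcal E_{2t-1}$,
$$
e_t\le(1+3\eta)\sqrt{\Phi(g)}+\|g-V^*\|.
$$
The batch is independent of $h$, so Jensen's inequality gives
$$
\mathbb E\sqrt{\Phi(g)}\le\|h-V^*\|+\|V^*-g\|+\lambda_t\|g\|_{\mathbb F}.
$$
By telescoping,
$$
h-V^*=\gamma P(V_{t-1}-V^*)+\gamma\sum_{u<t}\xi_u.
$$
We have $(1+3\eta)\gamma\le\kappa$ and $1+3\eta\le3/2$. Taking the infimum over $g$ and then expectations, we obtain
$$
\bar e_t\le\kappa\,\bar e_{t-1}+\sum_{u<t}\bar\xi_u+\tfrac52A_t. \tag{5}
$$

**Analysis of step 2.** Both $\|V_t-V_{t-1}\|$ and $\lambda_t\|V_t-V_{t-1}\|_{\mathbb F}$ are at most $e_t+e_{t-1}$. Applying Reg-Err conditionally on the earlier batches gives
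$$
\bar\xi_t\le2\theta_t(\bar e_t+\bar e_{t-1}). \tag{6}
$$

**Solving the recursions.** By induction, $\Xi=\sum_{t\le T}\bar\xi_t$ is finite. Since $A(\lambda)/\lambda$ is non-increasing, we have $A_u\le q^{u-t}A_t$ for $u\le t$. Also $\sum_{k\ge0}(\kappa/q)^k\le4H$. Unrolling (5) therefore gives
$$
\bar e_t\le10HA_t+2H\,\Xi. \tag{7}
$$
Substitute (7) into (6), use $A_{t-1}\le\frac43A_t$, and sum over $t$. This yields
$$
\Xi\le47H\sum_t\theta_tA_t+8H\Big(\sum_t\theta_t\Big)\Xi.
$$
The last term is at most $\Xi/2$, so $\Xi\le94H\sum_t\theta_tA_t$. The claim follows from (7) with $t=T$. ∎

### 5.2 Proof of Theorem 2

Fix $\lambda\in(0,1]$. The map $A(\lambda;\cdot)$ is a seminorm on $L^2(\mu)$. By the Hahn–Banach theorem, there is a linear functional $\ell$ with $\ell(V^*)=A(\lambda)$ and
$$
|\ell(f)|\le A(\lambda;f)\le\min\{\|f\|,\ \lambda\|f\|_{\mathbb F}\}.
$$
Extend $\ell$ complex-linearly, and define $u(z)=\ell\big((z-P)^{-1}r\big)$. This function is analytic off $K$, and $u(1/\gamma)=\gamma A(\lambda)$.

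For $0<\epsilon<1/\gamma-1$, consider the open set
$$
\Omega_\epsilon=\{z:\ |z|<L+\epsilon,\ \operatorname{dist}(z,K)>\epsilon\}.
$$
On its outer circle, the Neumann series and Growth give
$$
|u(z)|\le\sum_{k\ge0}|z|^{-k-1}\lambda\|P^kr\|_{\mathbb F}\le\lambda B/\epsilon.
$$
On the rest of its boundary, $|u|\le R_\epsilon$, where $R_\epsilon$ is the largest resolvent norm at distance $\epsilon$ from $K$. This number is finite, and it is at most $B/\epsilon$ under Spec($K$).

Let $\omega_\epsilon$ be the probability that Brownian motion from $1/\gamma$ exits $\Omega_\epsilon$ through the outer circle. Inequality (2) gives
$$
\gamma A(\lambda)\le(\lambda B/\epsilon)^{\omega_\epsilon}R_\epsilon^{1-\omega_\epsilon}.
$$
A path that reaches $|z|=L$ before $K$ stays at a positive distance from $K$ until that time. Almost surely, it then enters $|z|>L$ immediately. Hence $\liminf_{\epsilon\to0}\omega_\epsilon\ge\omega(K)$, and it suffices to choose $\epsilon$ with $\omega_\epsilon\ge\alpha$. ∎

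### 5.3 Proof of Theorem 3

Throughout $\mathcal N_\zeta$ we have $A(\lambda;OV^*)\le(1+\zeta)A(\lambda)$. The upper bound in part (a) thus follows from Corollary 1. For the lower bounds, write $v\in\ell^2$ for the value function of $(M,r)$. We first locate a block on which $v$ is large.

**Lemma 1.** *As $J\to\infty$, there are indices $j=(1+o(1))J$ with $\|v^{(j)}\|=2^{-J\beta(\alpha+o(1))}$.*

*Proof.* The definition of $A$ gives
$$
\|v^{(j)}\|\le A(2^{-j\beta})\qquad\text{and}\qquad A(2^{-J\beta})\le\sum_j\min\{1,2^{(j-J)\beta}\}\,\|v^{(j)}\|.
$$
Fix $a\in(0,1)$. By the first bound, the terms with $|j-J|>aJ$ contribute at most $2^{-J\beta(\alpha+a\min\{\alpha,1-\alpha\}-o(1))}$ to the sum. This is negligible compared with $A(2^{-J\beta})$. Hence one of the $O(J)$ remaining blocks has norm at least $2^{-J\beta(\alpha+o(1))}$. Let $a\to0$ slowly. The first bound then supplies the matching upper estimate. ∎

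**A family of rotations.** Fix a block $j$, an angle $\vartheta\in(0,1]$, and a finitely supported unit vector $e\perp r$. Consider the unit vectors in block $j$ that are orthogonal to $e$, $r$ and $v$. Choose a $\frac12$-separated set $\mathcal U$ of them with $\log|\mathcal U|\ge c2^j$. For $u\in\mathcal U$, define
$$
O_u=I+\sin\vartheta\,(ue^\top-eu^\top)-(1-\cos\vartheta)(ee^\top+uu^\top),\qquad M_u=O_uMO_u^\top.
$$
The operator $O_u$ is a rotation that fixes $r$. The value functions $v_u=O_uv$ satisfy
$$
\|v_u-v_{u'}\|=\Delta\|u-u'\|,\qquad\text{where }\Delta=|\langle e,v\rangle|\sin\vartheta. \tag{8}
$$

Under $M_u$, the pair $(x,x')$ is Gaussian with identity marginal covariances and cross-covariance $M_u$. Its covariance has spectrum in $[1-\|M\|,2]$. The Gaussian formula for the Kullback–Leibler divergence, applied to finite-dimensional marginals, therefore gives
$$
\mathrm{KL}(u,u')\le C\|M_u-M_{u'}\|_{\rm HS}^2\le C\vartheta^2 \tag{9}
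$$
for one sample. The reward is the same function of $x$ for all $u$, so it adds no information.

We use Fano's inequality [21] in the following form. If $j\to\infty$ and the divergences between the laws of the full dataset are $o(2^j)$, then every estimator has error at least $\Delta/4$, with probability $1-o(1)$, for some $u\in\mathcal U$.

To check membership in $\mathcal N_\zeta$, let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_{\mathbb F}$. A rank-one operator $yz^\top$ has norm $\|y\|_{\mathbb F}\|z\|_*$ on $\mathbb F$. Moreover, $\|u\|_{\mathbb F}=2^{j\beta}$ and $\|u\|_*=2^{-j\beta}$.

**Rotating a coarse direction.** Since $\alpha<1$, the vector $v$ is not a multiple of $r$. So there is a fixed, finitely supported unit vector $e\perp r$ with $\langle e,v\rangle\ne0$. Take $2^j\asymp n^{1/(2\beta+1)}$ and $\vartheta=2^{-j\beta}/j$. Then $O_u-I$ and $O_u^\top-I$ have norm $O(1/j)$ on both spaces, so the family lies in $\mathcal N_\zeta$ for large $n$. Also $n\vartheta^2=o(2^j)$. By (8), (9) and Fano's inequality,
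$$
\mathfrak R_n(\mathcal N_\zeta)\ge n^{-\beta/(2\beta+1)-o(1)}.
$$

**Rotating a fine direction.** Take $j$ from Lemma 1, and put $e_0=v^{(j)}/\|v^{(j)}\|$. Fix a finitely supported $r_0$ with $\langle r_0,r\rangle=1$. Let $e$ be the normalization of $e_0-\langle e_0,r\rangle r_0$, so that $e\perp r$. Since $|\langle e_0,r\rangle|\le2^{-j\beta}$ and $\alpha<1$, we have
$$
\|e\|_{\mathbb F}\le C2^{j\beta},\qquad\|e\|_*\le C2^{-j\beta},\qquad\langle e,v\rangle=(1+o(1))\|v^{(j)}\|.
$$
With $\vartheta=1/j$, the family again lies in $\mathcal N_\zeta$ for large $J$, and
$$
\Delta=2^{-J\beta(\alpha+o(1))}. \tag{10}
$$
Choose $2^J\asymp n^{1+a}$ for a fixed $a>0$. Then $n\vartheta^2=o(2^j)$, so $\mathfrak R_n(\mathcal N_\zeta)\ge n^{-(1+a)\alpha\beta-o(1)}$. Letting $a\to0$ completes the proof of part (a).

**Proof of part (b).** Use the fine-direction family with $2^J\asymp n^{(1+a)/(2\alpha\beta+1)}$. By (10), we have $n\Delta^2=o(2^j)$. If $a$ is small enough, the threshold $\varepsilon_n$ in the statement is $o(\Delta)$.

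Suppose that the claim fails. Conditioning on $V_{\rm in}$, we find for each $u$ a fixed vector $w_u$ with $\|w_u-v_u\|\le\varepsilon_n$ for which the input $V_{\rm in}=w_u$ yields $\|V_{\rm out}-v_u\|\le\varepsilon_n$ with probability above $1/2$.

With this input, the labels follow a Gaussian linear model with coefficient vector $r+\gamma M_uw_u$ and noise variance $\gamma^2(\|w_u\|^2-\|M_uw_u\|^2)$. The coefficient vector is within $\varepsilon_n$ of $v_u$. The variance is within $C\varepsilon_n$ of
$$
\sigma_0^2=\gamma^2(\|v\|^2-\|Mv\|^2)>0.
$$
The divergences between the labelled datasets are thus at most $Cn\Delta^2=o(2^j)$. This contradicts Fano's inequality.

Rollout returns follow a Gaussian linear model with coefficient vector $v_u$. Their noise variance is at least $\sigma_0^2$. It does not depend on $u$, because $O_u$ only relabels the states. The same argument applies. ∎

### 5.4 Proof of Theorem 4

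The upper bound follows from Theorem 2 and Corollary 1. For the lower bound, we show that Theorem 2 is sharp. The construction uses the restriction operator for analytic functions, which is classical in the theory of $n$-widths [23].

**Lemma 2.** *Let $K$ be admissible and contained in the open unit disc. There is a linear-Gaussian instance that satisfies Growth and Spec($K$) with $B=2^\beta$, and has $A(\lambda)=\lambda^{\omega(K)+o(1)}$. It is reversible if $K\subset\mathbb R$.*

To deduce the theorem, apply Lemma 2 to $\nu K\subset K$ with $\nu<1$. If $(1+\zeta)^2\le2$, the neighborhood $\mathcal N_\zeta$ of the resulting instance lies in $\mathcal M(K)$. Theorem 3(a) gives
$$
\mathfrak R_n(\mathcal M(K))\ge n^{-\rho(\omega(\nu K))-o(1)}.
$$
By Brownian scaling, for $\nu$ near $1$, the quantity $\omega(\nu K)$ is at most the probability of reaching $|z|=L$ before $K$ from the point $1/(\gamma\nu)$. This probability is harmonic in the starting point, so it tends to $\omega(K)$ as $\nu\uparrow1$. The theorem follows.

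*Proof of Lemma 2.* Write $\omega=\omega(K)$. Stop Brownian motion from $1/\gamma$ when it meets $K$ or the circle $|z|=L$. Let $\sigma$ be the law of the stopping point, conditioned to lie in $K$. We use two real Hilbert spaces:

- $\mathbb H$ is the closure in $L^2(\sigma)$ of the polynomials with real coefficients. Its inner product is real because $\sigma$ is symmetric.
- $\mathbb A$ is the space of real power series $g=\sum_kg_kz^k$, with norm $\|g\|_{\mathbb A}^2=\sum_kg_k^2L^{2k}$.

Let $M_0$ be multiplication by $z$. It has norm less than $1$ on $\mathbb H$ and norm $L$ on $\mathbb A$, and it is symmetric on $\mathbb H$ if $K\subset\mathbb R$. The complement of $K$ is connected, so Runge's theorem shows that $z\mapsto1/(y-z)$ is a uniform limit of polynomials on $K$ whenever $y\notin K$. Hence $\|(y-M_0)^{-1}\|\le1/\operatorname{dist}(y,K)$ on the complexification of $\mathbb H$.

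**The function $v_0=1/(1-\gamma z)$ is rough.** The law of the stopping point on the outer circle is dominated by the Poisson kernel of the disc, so it has a bounded density. For a polynomial $Q$, inequality (2) and Jensen's inequality on each boundary piece give
$$
|Q(1/\gamma)|\le C\|Q\|_{\mathbb H}^{1-\omega}\|Q\|_{\mathbb A}^{\omega}.
$$
By density, this extends to all $Q\in\mathbb A$.

Given $g\in\mathbb A$, put $a=\|v_0-g\|_{\mathbb H}+\lambda\|g\|_{\mathbb A}$ and $Q=1-(1-\gamma z)g$. Then $Q(1/\gamma)=1$, $\|Q\|_{\mathbb H}\le2a$ and $\|Q\|_{\mathbb A}\le1+(1+L)a/\lambda$. It follows that $1\le Ca^{1-\omega}(1+a/\lambda)^\omega$. Considering the cases $a\le\lambda$ and $a>\lambda$ separately, we obtain
$$
\inf_{g\in\mathbb A}\big\{\|v_0-g\|_{\mathbb H}+\lambda\|g\|_{\mathbb A}\big\}\ge c\lambda^\omega\qquad\text{for }\lambda\in(0,1]. \tag{11}
$$

**Embedding in the sequence model.** The restriction map $\mathbb A\to\mathbb H$ has dense range. It is injective because $\sigma$ has no atoms. Truncating power series shows that its singular values $s_1\ge s_2\ge\cdots$ satisfy $s_i\le CL^{-i}$. So $\mathbb H$ has an orthonormal basis $(\psi_i)$ for which
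$$
\|g\|_{\mathbb A}^2=\sum_is_i^{-2}\langle g,\psi_i\rangle^2.
$$
Assign the index $i$ to the block $j(i)=j_0+\lceil\beta^{-1}\log_2(s_1/s_i)\rceil$. Block $j_0+l$ receives at most $C(l+1)$ indices and has $2^{j_0+l-1}$ coordinates. For large $j_0$, we can therefore send the $\psi_i$ to distinct coordinate vectors in their assigned blocks. This defines an isometry $E:\mathbb H\to\ell^2$ with
$$
c_0\|g\|_{\mathbb A}\le\|Eg\|_{\mathbb F}\le2^\beta c_0\|g\|_{\mathbb A},\qquad c_0=2^{j_0\beta}s_1.
$$
The operator $EE^\top$ is a coordinate projection, so it is non-expansive on both $\ell^2$ and $\mathbb F$.

Set $M=EM_0E^\top$ and $r=E1/(2^\beta c_0)$. Growth holds with $B=2^\beta$. The operator $M$ is unitarily equivalent to $M_0\oplus0$, and $0\in K$, so Spec($K$) holds as well. The value function is a constant multiple of $Ev_0$. Projecting any approximant by $EE^\top$ and applying (11) gives $A(\lambda)\ge c\lambda^\omega$. Theorem 2 gives the matching upper bound. ∎

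## 6 Discussion

We have shown that the convergence rate of Krylov methods determines how much smoothness survives in the value function, and through it the minimax exponent of policy evaluation. Attaining this exponent requires a different use of regression from that in FVI. Fitting each increment of the value function at its own resolution is sufficient.

The results have several limitations.

- They identify exponents for fixed $\gamma$, and do not determine the lower-order factors.
- The exact lower bound is proved in a kernel model with Gaussian, hence unbounded, rewards. For reversible chains in a fixed dimension, the gap in Theorem 5 remains open.
- MBB uses $O(H\log n)$ rounds. We do not know whether an LSTD step, as in KBB, can reduce this to the Krylov iteration count while preserving the statistical rate. Theorem 3(b) does not cover KBB itself, which retains its earlier features.
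- Dependent and off-policy samples are not treated.

## A Further proofs

### A.1 Proof of Proposition 1

We use a standard covariance bound. Let $Z$ be a random vector in a separable Hilbert space, and put $S=\mathbb E[Z\otimes Z]$. Suppose that $\|S\|\le1$ and $\operatorname{tr}S\le D$, where $1\le D\le m/\log m$. Suppose also that either $\|Z\|^2\le b^2D$ almost surely, or every linear functional of $Z$ has $\psi_2$-norm at most $b$ times its $L^2$-norm. Then the empirical second moment of $m$ independent copies satisfies
$$
\|\widehat S-S\|\le C_b\sqrt{D\log m/m} \tag{12}
$$
with probability at least $1-1/m$. The bounded case follows from [19, Theorem 7.3.1]. The sub-Gaussian case follows from [20, Theorem 9], after centering $Z$ with a random sign.

Fix a round, and write $\lambda=\lambda_t$, $N=N_t$ and $\theta=(\lambda m^\beta)^{-1/(2\beta+1)}$. Then
$$
\sqrt{N/m}=\theta,\qquad N^{-\beta}=\lambda\theta,\qquad\theta^2\log m\to0\ \text{ uniformly in }t.
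$$
In both cases below, (12) applies with $D=CN$. We take $\mathcal E_k$ to be the event $\|\widehat S-S\|\le\eta/2$, which has probability at least $1-1/m$ for large $m$.

**Kernel classes.** Let $k_x$ be the representer of evaluation at $x$, and put $\Sigma_N=\mathbb E[k_x\otimes k_x]+N^{-2\beta}I$. Let $\widehat\Sigma_N$ be its empirical version, and take $Z=\Sigma_N^{-1/2}k_x$. Then
$$
\operatorname{tr}S\le\sum_i\min\{1,(N/i)^{2\beta}\}\le CN.
$$
On $\mathcal E_k$ we have $\widehat\Sigma_N\succeq(1-\eta/2)\Sigma_N$. Hence $\|f\|\le(1+\eta)(\|f\|_m+N^{-\beta}\|f\|_{\mathbb F})$, which gives Norm-Err because $N^{-\beta}=o(\lambda)$.

With $w_i=f(x_i')-Pf(x_i)$, the ridge fit satisfies
$$
\phi-Pf=\widehat\Sigma_N^{-1}\Big(\frac1m\sum_iw_ik_{x_i}-N^{-2\beta}Pf\Big).
$$
On $\mathcal E_k$, it follows that
$$
\|\phi-Pf\|\le2\Big\|\frac1m\sum_iw_iZ_i\Big\|_{\mathbb F}+2N^{-\beta}BL\|f\|_{\mathbb F}.
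$$
The vectors $w_iZ_i$ are independent and centered, and $\mathbb E[w^2\|Z\|_{\mathbb F}^2]\le CN\|f\|^2$. With bounded eigenfunctions, this bound follows from $\|Z\|_{\mathbb F}^2\le CN$ and $x'\sim\mu$. In the sub-Gaussian case, apply Cauchy–Schwarz to each coordinate of $Z$, and use the equivalence of the $L^4$- and $L^2$-norms on $\mathbb F$. The expected error on $\mathcal E_k$ is therefore at most $C\theta(\|f\|+\lambda\|f\|_{\mathbb F})$.

**Hölder classes.** Let $U$ be the space of piecewise polynomials, and let $Z$ be the vector of values at $x$ of an $L^2(\mu)$-orthonormal basis of $U$. Then $S=I$, and the lower bound on the density gives $\|Z\|^2\le CN$.

By Taylor's theorem, each $f\in\mathbb F$ has an approximant $f_U\in U$ with $\|f-f_U\|_\infty\le CN^{-\beta}\|f\|_{\mathbb F}$. On $\mathcal E_k$ we have $\|f_U\|\le(1+\eta)\|f_U\|_m$. Norm-Err follows by the triangle inequality.

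Let $\Pi$ be the $L^2(\mu)$-projection onto $U$, and put $w_i=f(x_i')-\Pi Pf(x_i)$. Then $\mathbb E[wZ]=0$ and $\mathbb E[w^2]\le\|f\|^2$. The coefficient vector of $\phi-\Pi Pf$ is $\widehat S^{-1}\frac1m\sum_iw_iZ_i$, so its expected norm on $\mathcal E_k$ is at most $C\theta\|f\|$. Finally, $\|Pf-\Pi Pf\|\le CN^{-\beta}BL\|f\|_{\mathbb F}$. Together these give Reg-Err. ∎

### A.2 Proof of the lower bound in Theorem 5

We use the norm $\|f\|_{\mathbb F}=\|f\|_\infty+[f]_s$, where $[f]_s$ is the Hölder seminorm.

**The base chain.** Let $Uf(x)=f(px)$. Its adjoint $U^*$ averages $f$ over the $p^d$ preimages of $x$. The chain $P=(U+U^*)/2$ is reversible for the uniform distribution. Since $[Uf]_s\le p^s[f]_s$ and $[U^*f]_s\le p^{-s}[f]_s$, it has norm at most $L$ on $\mathbb F$.

Put $f_k(x)=\cos(2\pi p^kx_1)$, and take $r=c_1f_0$ for a small constant $c_1$. We have $Uf_k=f_{k+1}$, $U^*f_{k+1}=f_k$ and $U^*f_0=0$. Substitution in the Bellman equation verifies that the value function is
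$$
V=\sum_{k\ge0}a_kf_k,\qquad a_k=\frac{2c_1}{\gamma}\,e^{-(k+1)\operatorname{arccosh}(1/\gamma)}.
$$

**Relabelling the states.** Partition the torus by a grid of cubes of side $h=1/\lceil(4n)^{1/d}\rceil$. Fix a Lipschitz function $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. The *twist* of a cube with center $z$ maps $z+y$ to the point obtained by rotating $(y_1,y_2)$ through the angle $\pi\chi(|y|/h)$.

For a bit vector $\tau$ indexed by the cubes, let $\Psi_\tau$ twist those cubes with $\tau_i=1$. This map preserves volume, and is bi-Lipschitz with a constant independent of $h$ and $\tau$. Define
$$
P_\tau f=\big(P(f\circ\Psi_\tau^{-1})\big)\circ\Psi_\tau,\qquad r_\tau=r\circ\Psi_\tau.
$$
Each such instance is reversible and has value function $V\circ\Psi_\tau$. It satisfies Growth when $B$ is large and $c_1$ is small.

**Unobserved cubes.** A sample from instance $\tau$ can be generated as $(\Psi_\tau^{-1}y,\ r(y),\ \Psi_\tau^{-1}y')$, where $(y,y')$ is a stationary transition of the base chain. The data thus depend on $\tau_i$ only if cube $i$ contains one of the $2n$ base points. This has probability at most $2nh^d\le1/2$. When $\tau$ is uniform, any guess of $\tau_i$ is therefore wrong with probability at least $1/4$.

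Let $\Delta_i$ be the $L^2$-distance on cube $i$ between $V$ and its twist, and put $\Delta^2=\sum_i\Delta_i^2$. Given an estimator $\widehat V$, let $\widehat\tau_i$ select whichever of these two functions is closer to $\widehat V$ on that cube. Then
$$
4\|\widehat V-V\circ\Psi_\tau\|^2\ge Y:=\sum_i\Delta_i^2\,\mathbf 1\{\widehat\tau_i\ne\tau_i\}.
$$
Since $Y\le\Delta^2$ and $\mathbb EY\ge\Delta^2/4$, we have $Y\ge\Delta^2/8$ with probability at least $1/8$. Hence $\mathfrak R_n\ge\Delta/6$.

**Bounding $\Delta$.** On the ball $|y|\le h/4$, the twist replaces $y_1$ by $-y_1$, and $V$ depends only on the first coordinate. The average of $\Delta^2$ over translations of the grid is therefore at least
$$
h^{-d}\int_{|y|\le h/4}\int\big(V(z+y)-V(z-y)\big)^2\,dz\,dy
=2\sum_ka_k^2\,h^{-d}\int_{|y|\le h/4}\sin^2(2\pi p^ky_1)\,dy.
$$
For the smallest $k$ with $p^k\ge1/h$, the corresponding term is at least $ca_k^2$. Some translation of the grid thus has
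$$
\Delta\ge c\,h^{\operatorname{arccosh}(1/\gamma)/\log p}.
$$
Since $h\asymp n^{-1/d}$ and $s\log p=\operatorname{arccosh}L$, this is the claimed bound. ∎
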